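\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cN}{{\cal N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\nn}{\operatorname{nn}}
\newcommand{\qeda}{\hfill\ensuremath{\square}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Sharp limits for subsample approximations to Support Vector Machines with Lipschitz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stability theorem of B\'arcenas, Gonz\'alez-Lima and Quiroz \cite{BGQ} approximates the decision function of a support vector machine (SVM), trained on $n$ observations in $\R^d$, by rescaled feasible multipliers on a subsample. The limits of such approximations over the class of Lipschitz kernels are determined, for fixed dimension and cost, regular densities, noisy labels and rescaling factors up to $n$. For the Laplace kernel and a noisy half-space with $d\ge2$, a uniform subsample of size $m\le\delta n$, $\delta<1$, leaves a uniform error of order at least $\min\{1,n(\ln n/m)^{1+1/d}\}$. For suitable distributions depending on $n$, the same holds for importance sampling by independent draws, and no selection of $m=o(n)$ points improves on the order $\min\{1,nm^{-1-1/d}\}$. Where they are below one, both rates are attained for every Lipschitz kernel, with no restriction on the number of support vectors.
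\end{abstract}

\section{Introduction}

In supervised classification, a rule is fitted to training pairs $(X_i,y_i)$, $i\le n$, with feature vectors $X_i\in\R^d$ and labels $y_i\in\{-1,1\}$. Support Vector Machines \cite{Cortes} look for this rule in the reproducing kernel Hilbert space $H$ of a positive semidefinite kernel $K$. For a cost $C>0$, the soft margin $L^1$ problem is
\begin{equation}\label{primal}
\underset{w\in H,\ b\in\R}{\mbox{minimize}}\quad \tfrac12\|w\|_H^2+C\sum_{i=1}^n\big(1-y_i(w(X_i)+b)\big)_+ ,
\end{equation}
and its dual is
\begin{equation}\label{dual}
\begin{array}{ll}
\underset{\alpha}{\mbox{maximize}} & \sum_i\alpha_i-\frac12\sum_{i,j}y_iy_j\alpha_i\alpha_jK(X_i,X_j)\\
\mbox{subject to} & \sum_i y_i\alpha_i=0,\qquad 0\le\alpha_i\le C .
\end{array}
\end{equation}
A solution $\alpha^*$ of (\ref{dual}) and an optimal intercept $b^*$ give the \emph{decision function}
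\[
f=w+b^*,\qquad w=\sum_i y_i\alpha_i^*K(X_i,\cdot),
\]
whose sign is the classifier. We write $q$ for the number of \emph{support vectors}, the points with $\alpha_i^*>0$. The question addressed here is how many training points are needed to reproduce $f$, and how much depends on the way they are chosen.

Steinwart \cite{Steinwart} showed that, for universal kernels and suitable regularization, label noise forces $q$ to grow linearly with $n$. This does not exclude short approximate expansions, such as the reduced sets of Burges \cite{Burges}. Cotter, Shalev-Shwartz and Srebro \cite{Cotter} proved that about $\|w\|_H^2$ terms are sufficient, and in the worst case necessary, to obtain a classification error no larger than the hinge loss of $f$. Their bounds make no use of the dimension. Vayness and Sangnier \cite{Vayness} derive optimal importance sampling probabilities for kernel methods, for smooth losses and a regularization parameter with a positive limit.

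In a different direction, one can approximate a general kernel sum of total weight one by $m$ terms. For Lipschitz kernels, pivoted Cholesky approximation gives a uniform error $O(m^{-1/d})$, by the results of Jeong, Townsend and Wang \cite{Jeong}. The discrepancy methods of Phillips and Tai \cite{Phillips} and Bozzai and Rothvoss \cite{Bozzai} reach $1/m$, up to logarithms, with equal weights. Chatalic et al.\ \cite{Chatalic} optimize the weights on a random subsample and bound the error in $H$. For the Laplace kernel, the rate in that norm is $m^{-1/2-1/(2d)}$, up to logarithms. Faster uniform rates are familiar for smooth targets when the kernel is the fundamental solution of an elliptic operator and the coefficients are unconstrained; see DeVore and Ron \cite{DeVore}. None of these results shows that an SVM solution is hard to approximate in fixed dimension. Its multipliers come from an optimization problem, and the contributions of the two classes largely cancel.

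The work closest to ours is that of B\'arcenas, Gonz\'alez-Lima and Quiroz \cite{BGQ}, who extend the nearest neighbor method of \cite{Camelo} by bagging and importance sampling. In support of these methods they prove that, for a Lipschitz kernel, a constant fraction of the data carries feasible multipliers that reproduce $f$ after rescaling. Their error bound is $O(q(\ln^2n/n)^{1/d})$, so they have to assume that $q$ is small.

The present article determines how far that theorem can be improved, for fixed $d$ and $C$, regular densities and noisy labels. On a constant fraction of the data, the factor $q$ can be removed, and the best bound valid for all Lipschitz kernels is of order $(\ln n)^{1+1/d}n^{-1/d}$. In the worst case, a uniform subsample gives a vanishing error exactly when $m\gg n^{d/(d+1)}\ln n$. Importance sampling by independent draws does not lower this worst case threshold, and unrestricted selection removes only the logarithm. The lower bounds are proved for the actual solution of (\ref{primal}) with the Laplace kernel, and allow rescaling factors up to $n$. They rest on a deterministic restriction that the optimality conditions impose on cancellation between the classes (Proposition \ref{sat}). The matching upper bounds, like the theorem in \cite{BGQ}, assert the existence of feasible multipliers.

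Section 2 defines the approximation problem and describes a reweighting procedure. Section 3 introduces the hard examples and summarizes the bounds. Section 4 contains the statements and proofs, and Section 5 records what remains open.

\section{Feasible multipliers on a subsample}

The pairs $(X_i,y_i)$ are i.i.d., $X_i$ has law $\mu$, and $\eta(x)=\Pr(y_i=1\mid X_i=x)$. We call the distribution \emph{admissible} if the support $\cS$ of $\mu$ is compact with nonempty interior, $\mu$ has a density between $a_1$ and $a_2$ on $\cS$, and
\[
\mu\{x:\|x-z\|\le r\}\ge a_3r^d\quad(z\in\cS,\ r\le1),\qquad \eta_0\le\eta\le1-\eta_0,
\]
for positive constants $a_1,a_2,a_3,\eta_0$. The condition on balls follows from the weak grid compatibility assumed in \cite{BGQ}, and it implies that $\cS$ has $r$-nets of size $O(r^{-d})$. The kernel is \emph{Lipschitz} if $|K(x,z)-K(x',z)|\le L\|x-x'\|$ on $\cS$, for some $L>0$.

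For a signed measure $\nu$, put $K\nu=\int K(z,\cdot)\,d\nu(z)$ and let $\|\nu\|_1$ be its total variation. A vector $u\in\R^n$ is identified with the measure that has mass $u_i$ at $X_i$, and products of vectors are taken coordinatewise. Thus $w=K(y\alpha^*)$. The supremum norm on $\cS$ is $\|\cdot\|_\cS$. A \emph{uniform subsample} of size $m$ is a uniformly random $m$-subset of $\{1,\dots,n\}$, independent of the data.

The construction in the stability theorem of \cite{BGQ} has three steps.

\medskip\noindent{\it Procedure BGLQ}
\begin{itemize}
\item[(i)] Draw a uniform subsample of size $\lceil\delta n\rceil$, and cover $\cS$ by cubes with side of order $(\ln^2n/n)^{1/d}$.
\item[(ii)] In each cube, move the multipliers of each class to one subsample point of that class.
\item[(iii)] Divide the multipliers and the intercept by a factor $M$ that restores the bound $C$.
\end{itemize}

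To measure the best that any construction of this kind can do, define, for an index set $\cM$ and $M>0$,
\begin{equation}\label{E}
E(\cM,M)=\min\Big\{\|w-M\,K(y\beta)\|_\cS:\ \beta\mbox{ feasible for (\ref{dual})},\ \beta_i=0\mbox{ for }i\notin\cM\Big\}.
\end{equation}
This quantity does not increase when $\cM$ or $M$ grows. Theorem 1(ii) of \cite{BGQ} says that $E(\cM,M)\to0$ in probability for a bounded $M$, provided that $q=o_{\Pr}((n/\ln^2n)^{1/d})$ and each cube contains a bounded number of support vectors. One could try to improve it in three ways:
\begin{itemize}
\item[1.] Reduce the error, and with it the restrictions on the support vectors.
\item[2.] Use fewer points, possibly chosen by importance sampling or by another rule that looks at the data.
\item[3.] Use a smaller factor $M$.
\end{itemize}

For uniform subsamples, the following procedure will reach the limit in all three respects. Its rates $\pi_j$, bounds $\sigma_j$ and $n\times n$ matrices $T_j$ are specified in Subsection \ref{attain}. Put $\bar y_i=2\eta(X_i)-1$.

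\medskip\noindent{\it Procedure Multilevel reweighting}
\begin{itemize}
\item[(i)] Draw sets $\cM_0,\dots,\cM_J$, placing each index in $\cM_j$ with probability $\pi_j$, all choices being independent. Let $u^0=0$ and $u^j=\sigma_j(y-\bar y)/(2\eta_0)$ for $j\ge1$.
\item[(ii)] Starting from $\theta^0=y\alpha^*$, compute for $j=0,\dots,J$
\[
\gamma^j=\one_{\cM_j}\,(\theta^j+u^j)/\pi_j,\qquad \zeta^j=\theta^j-\gamma^j,\qquad\theta^{j+1}=T_j\zeta^j .
\]
\item[(iii)] Form $\gamma=\sum_j\gamma^j$, and add the number $\sum_i\zeta^J_i$ to one coordinate in $\cM_0$ whose label has the sign of that number. Return $\beta=y\gamma/M$.
\end{itemize}

Two observations explain the procedure.

\noindent 1. Stage 0 is inverse probability weighting. Each later stage uses fresh points to correct the error of the previous one, as in the golfing scheme of Gross \cite{Gross}. The matrices $T_j$ smooth the error over increasing distances. This lets the sets $\cM_j$ shrink geometrically, and avoids the loss of a further logarithm.

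\noindent 2. The vectors $u^j$ have mean zero given the $X_i$, and have the signs of the labels. They keep the multipliers nonnegative without introducing a bias. Since the procedure uses $\alpha^*$ and $\eta$, it serves as a proof of existence.

\section{Hard examples}

All lower bounds use the Laplace kernel $K(x,z)=e^{-\|x-z\|}$, which is Lipschitz. Besides general admissible distributions, we use two examples in which $\mu$ is uniform on $[0,1]^d$.

\subsection*{Noisy half-space}

The label is $\sgn(x_1-\frac12)$, reversed with a fixed probability $p\in(0,\frac12)$. This distribution does not depend on $n$.

\subsection*{Noisy stripes}

For a period $r>0$, let $\eta(x)=3/4$ if the fractional part of $x_1/r$ is at least $1/2$, and $\eta(x)=1/4$ otherwise. The period will depend on $n$ and $m$, but the constants of admissibility do not.

\medskip
Table \ref{tab} gives the orders of the best achievable error, which follow from Theorems \ref{lower} and \ref{upper}.

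\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|}
\hline\hline
Selection & Data & Order of the error & Vanishes if and only if\\
\hline
Uniform, $m=\lceil\delta n\rceil$ & any admissible & $(\ln n)^{1+1/d}n^{-1/d}$ & always\\
Uniform, $m\le\delta n$ & half-space, $d\ge2$ & $n(\ln n/m)^{1+1/d}$ & $m\gg n^{d/(d+1)}\ln n$\\
Independent draws & stripes & $n(\ln n/m)^{1+1/d}$ & $m\gg n^{d/(d+1)}\ln n$\\
Arbitrary, $m=o(n)$ & stripes & $nm^{-1-1/d}$ & $m\gg n^{d/(d+1)}$\\
\hline
\end{tabular}
\caption{The error $E(\cM,n)$ for the Laplace kernel, with $0<\delta<1$ and $m\le n$. Each order holds in the range where it is at most one.}
\label{tab}
\end{table}

\section{Theoretical results}

An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. The letters $A$ and $c$ denote positive constants that may change from line to line. They may depend on $d$, $C$, $K$, $\cS$, the constants of admissibility and the fixed parameters $\delta,\epsilon,p$. They never depend on $n$ or $m$, and they depend on the tuning constants $\kappa,\tau,B$ only after these have been fixed. We ignore the null event that an observation falls on a face of one of our grids.

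Comparison with the zero function in (\ref{primal}), and the optimality conditions, give
\begin{equation}\label{kkt}
\|w\|_H^2\le2Cn,\qquad y_if(X_i)<1\Rightarrow\alpha_i^*=C,\qquad y_if(X_i)>1\Rightarrow\alpha_i^*=0 .
\end{equation}

Until Subsection \ref{attain}, $K(x,z)=\Phi(x-z)$ with $\Phi(x)=e^{-\|x\|}$. The Fourier transform $\hat\Phi(\omega)$ is a positive multiple of $(1+\|\omega\|^2)^{-(d+1)/2}$, so $H$ is the Sobolev space of order $(d+1)/2$ on $\R^d$. If $\|\cdot\|_{(j)}$ is the Sobolev norm of order $j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{interp}
\|g\|_H^2\le A\|g\|_{(j)}\|g\|_{(d+1-j)},\qquad 0\le j\le d+1 .
\end{equation}
Derivatives of $\Phi$ of order $j\ge1$ are $O(\|x\|^{1-j})$ near the origin and decay exponentially at infinity. Hence every partial derivative $\partial\Phi$ of order at most $2d+2$ satisfies
\begin{equation}\label{deriv}
|\partial\Phi(x)|\le A\|x\|^{-2d-1},\qquad x\neq0 .
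\end{equation}

The first result says that local measures with vanishing moments are nearly orthogonal in $H$.

\begin{proposition}\label{orth}
Let $Q_1,\dots,Q_N$ be distinct cubes of a grid of side $r$. Let $\nu_j$ be a signed measure on $Q_j$, with $\|\nu_j\|_1\le1$, that annihilates the polynomials of degree at most $d$. Then $\|\sum_jK\nu_j\|_H^2\le ANr$.
\end{proposition}

\emph{Proof:} The squared norm is the sum of the integrals $I_{ij}=\iint\Phi(x-z)\,d\nu_i(x)\,d\nu_j(z)$. Let $\rho$ be the distance between the centers of $Q_i$ and $Q_j$. If $\rho\le2\sqrt d\,r$, replace $\Phi$ by $\Phi-1$ to get $|I_{ij}|\le Ar$.

Otherwise, subtract from $\Phi$ its Taylor polynomial of degree $2d+1$ at the difference of the centers. This leaves $I_{ij}$ unchanged, since each monomial has degree at most $d$ in $x$ or in $z$. By (\ref{deriv}), $|I_{ij}|\le Ar(r/\rho)^{2d+1}$. For fixed $i$, these bounds sum over the grid to at most $Ar$. \qeda

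We now fix an even integer $D\ge6\Lambda\sqrt d$, where $\Lambda$ is such that $\max\|\nabla P\|\le\Lambda\max|P|$ on $[0,1]^d$ for all polynomials $P$ of degree at most $d$.

\begin{definition}
\emph{Divide a cube into $D^d$ equal closed \emph{cells}. Put $s_V=1$ if the cell $V$ lies in the half of the cube with the larger first coordinate, and $s_V=-1$ otherwise. The cell $V$ is \emph{saturated} if $f(x)\ne s_V$ for all $x\in V$. A cube is saturated if it has a saturated cell.}
\end{definition}

\begin{proposition}\label{sat}
For every training set and every grid of side $r$, at most $Ar\|w\|_H^2$ cubes of the grid fail to be saturated.
\end{proposition}

\emph{Proof:} If $Q$ is not saturated, each of its cells contains a point $z_V$ with $f(z_V)=s_V$. We claim that
\[
\max_V|P(z_V)-s_V|\ge1/2
\]
for every polynomial $P$ of degree at most $d$. Rescale $Q$ to the unit cube and suppose the contrary. Then $\max|P|\le\frac32+\frac16\max|P|$, so $\max|P|\le2$. Two adjacent cells with opposite signs now give $1<|P(z_V)-P(z_{V'})|\le4\Lambda\sqrt d/D\le\frac23$, a contradiction.

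By the duality between $\ell^\infty$ and $\ell^1$, there is a measure $\nu_Q$ on the points $z_V$ that annihilates these polynomials and satisfies $\|\nu_Q\|_1\le1$ and $\int w\,d\nu_Q=\int f\,d\nu_Q\ge1/2$. Summing over $N$ such cubes and using Proposition \ref{orth},
\[
N/2\le\Big\langle w,\sum_QK\nu_Q\Big\rangle_H\le\|w\|_H\sqrt{ANr},
\]
which is the assertion. \qeda

On a saturated cell we can control the cancellation between the classes. Fix a smooth $\psi:\R^d\to[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Let $\psi_V$ be its copy, translated and scaled to $V$, and put
\[
n_V^\pm=\sum_{i:\,y_i=\pm s_V}\psi_V(X_i),\qquad \chi_V=s_V\sum_iy_i\alpha_i^*\psi_V(X_i).
\]
If $V$ is saturated, then by continuity either $s_Vf<1$ throughout $V$ or $s_Vf>1$ throughout $V$. In these two cases, respectively, (\ref{kkt}) gives
\begin{equation}\label{charge}
\chi_V\ge C(n_V^+-n_V^-)\qquad\mbox{or}\qquad\chi_V=-Cn_V^- .
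\end{equation}
The next result shows that such an imbalance cannot be imitated from outside the cell. Testing against a bump placed in an empty region is a standard device; see, for instance, \cite{Krieg}.

\begin{proposition}\label{bump}
Fix $c_1>0$ and a compact set $U$ in the interior of $\cS$. There is $c>0$ such that the following holds for all small $r$. Let $V$ be a cell of a cube of side $r$ in $U$, and let $\nu=y\alpha^*-My\beta$, with $\beta$ feasible and $M\le n$. If $|\int\psi_V\,d\nu|\ge c_1nr^d$, then
\[
\min_{b\in\R}\|K\nu-b\|_\cS\ge c\min\{1,nr^{d+1}\}.
\]
In particular, $E(\cM,n)\ge c\min\{1,nr^{d+1}\}$ if $\cM$ has no point in $V$ and $|\chi_V|\ge c_1nr^d$.
\end{proposition}

\emph{Proof:} Let $e$ be the minimum, attained at $b$. Since $\nu$ has total mass zero and $\|\nu\|_1\le2Cn^2$,
\[
\sup_{\R^d}|K\nu|^2\le\|K\nu\|_H^2=\int(K\nu-b)\,d\nu\le2Cn^2e .
\]
The same bound holds for $b^2$, because $b$ is the midpoint of the extreme values of $K\nu$ on $\cS$.

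Define $g$ by $\hat g=\hat\psi_V/\hat\Phi$, so that $\psi_V=\Phi*g$. Fourier inversion and scaling give $|g|\le Ar^{-d-1}$ and $|\int g|\le Ar^d$. Moreover, $g$ is a constant multiple of $(1-\Delta)^{d+1}(\Phi*\psi_V)$, so (\ref{deriv}) gives $|g(x)|\le Ar^d\operatorname{dist}(x,V)^{-2d-1}$ outside $V$. Consequently $\int|g|\le A/r$ and $\int_{\R^d\setminus\cS}|g|\le Ar^d$. It follows that
\[
c_1nr^d\le\Big|\int g\,(K\nu-b)\,dx+b\int g\,dx\Big|\le \frac{Ae}{r}+Anr^d\sqrt e .
\]
One of the two terms on the right is at least half of the left side, which proves the result. \qeda

The boundary of a half-space meets only about $r^{1-d}$ cubes. To apply Proposition \ref{sat} to so few cubes, we need a better estimate of $\|w\|_H$ than the one in (\ref{kkt}).

\begin{proposition}\label{norm}
For the noisy half-space, $\|w\|_H^2\le An^{d/(d+1)}$ with high probability.
\end{proposition}

\emph{Proof:} Let $F$ be the set of indices with reversed labels, and $h=n^{-1/(d+1)}$. Let $\varphi:\R\to[-1,1]$ be smooth and equal to the sign function outside $[-1,1]$. Let $g$ be $\varphi((x_1-\frac12)/h)$ times a fixed smooth, compactly supported function equal to one on $\cS$. Then $\|g\|_{(j)}^2\le Ah^{1-2j}$ for $1\le j\le d$, and (\ref{interp}) with $j=1$ gives $\|g\|_H^2\le Ah^{-d}$. With high probability, at most $4nh=4h^{-d}$ observations lie within $h$ of the hyperplane. Comparing with $g$ in (\ref{primal}),
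\begin{equation}\label{compare}
\tfrac12\|w\|_H^2+C\sum_i(1-y_if(X_i))_+\le2C\,\#F+Ah^{-d}.
\end{equation}

To bound the loss from below, divide $\cS$ into cubes of side $\rho$, where $1/\rho$ is an even integer and $k=n\rho^d$ is of order $\ln^2n$. For such a cube $Q$, take an orthonormal basis of the polynomials of degree at most $d$ with respect to the uniform probability on $Q$. For $X_i\in Q$, let $v_i$ be the vector of its values at $X_i$, so that $\|v_i\|\le A$. By Bernstein's inequality and a union bound, with high probability every $Q$ contains at most $2k$ points and, uniformly in $Q$,
\[
\frac1k\sum_{i\notin F}v_iv_i^t=(1-p)I+o(1),\qquad
\frac1k\Big(\sum_{i\in F}v_i-\frac p{1-p}\sum_{i\notin F}v_i\Big)=o(1),
\]
where the sums run over the points in $Q$. Hence there is a vector $\vartheta_Q=o(1)$ such that the weights $t_i=p/(1-p)+v_i^t\vartheta_Q$ satisfy $\sum_{i\notin F}t_iv_i=\sum_{i\in F}v_i$ in $Q$. These weights lie in $[0,1]$ for large $n$. Put $t_i=1$ for $i\in F$.

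No cube crosses the hyperplane, so the restriction of the measure $yt$ to each cube annihilates the polynomials of degree at most $d$. In particular, $\sum_iy_it_i=0$ and $\sum_it_i=2\,\#F$. By Proposition \ref{orth},
\[
\|K(yt)\|_H^2\le A\rho^{-d}k^2\rho=An^{1-1/d}k^{1+1/d}=o(h^{-d}),
\]
since $1-1/d<d/(d+1)$. Therefore
\[
\sum_i(1-y_if(X_i))_+\ge\sum_it_i(1-y_if(X_i))\ge2\,\#F-h^{-d/2}\|w\|_H .
\]
With (\ref{compare}), this gives $\frac12\|w\|_H^2\le Ch^{-d/2}\|w\|_H+Ah^{-d}$, and the result follows. \qeda

\subsection{Limits to the stability of the SVM solution}

\begin{theorem}\label{lower}
Let $K$ be the Laplace kernel, and fix $d\ge1$, $C>0$ and $\delta,\epsilon\in(0,1)$. In each case below there is $c>0$ such that the conclusion holds with high probability, for all $M\le n$.

\noindent (i) For every admissible distribution, a uniform subsample of size $m\le\delta n$ satisfies
\[
E(\cM,M)\ge c\,(\ln n)^{1+1/d}n^{-1/d}.
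\]
Moreover, every set of at most $cn$ indices satisfies $E(\cM,M)\ge cn^{-1/d}$.

\noindent (ii) For the noisy half-space with $d\ge2$, a uniform subsample of size $m\le\delta n$ satisfies
\begin{equation}\label{loglower}
E(\cM,M)\ge c\min\{1,\ n(\ln n/m)^{1+1/d}\}.
\end{equation}
If also $M\le(1-\epsilon)\frac{1-2p}{1-p}\,\frac nm$, then $E(\cM,M)\ge c$.

\noindent (iii) For each sequence $m\le n$, there are periods for which the noisy stripes satisfy (\ref{loglower}) when $\cM$ is obtained by $m$ independent draws from a distribution on the indices. That distribution may be any function of the data.

\noindent (iv) For each sequence $m=o(n)$, there are periods for which the noisy stripes satisfy
\[
E(\cM,M)\ge c\min\{1,\ nm^{-1-1/d}\}\qquad\mbox{for all $\cM$ with }\#\cM\le m .
\]
\end{theorem}

\emph{Proof:} (i) By exchangeability, take $\cM=\{1,\dots,m\}$. Fix a cube $U$ in the interior of $\cS$. For an integer $1\le k\le\ln n$, let $r=(k/n)^{1/d}$. A grid of side $r$ has at least $cn/k$ cubes in $U$. Call such a cube \emph{planted} if it contains exactly $t=3kD^d$ observations, none of them in $\cM$, and for each of its cells the set $\{\psi_V=1\}$ contains $2k$ points with label $s_V$ and $k$ with label $-s_V$.

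An observation falls in a given one of these sets, with a given label, with probability at least $ck/n$. By the multinomial formula, a given cube is planted with probability at least
\[
\Big(\frac{n-m}2\Big)^{t}\Big(\frac{ck}n\Big)^t(2k)^{-t}\Big(1-\frac{a_2k}n\Big)^n\ge e^{-Ak}.
\]
Changing one observation changes the number of planted cubes by at most two. By the Efron--Stein inequality, this number has variance at most $2n$.

Take $k=\lceil\kappa\ln n\rceil$, with $\kappa$ so small that $e^{-Ak}\ge n^{-1/(4d)}$ for large $n$. By Chebyshev's inequality, with high probability there are at least $cn^{1-1/(4d)}/\ln n$ planted cubes. By Proposition \ref{sat} and (\ref{kkt}), at most $Arn\le An^{1-1/d}\ln n$ cubes are not saturated. So some planted cube has a saturated cell, and (\ref{charge}) gives $|\chi_V|\ge Ck=Cnr^d$ for it. Proposition \ref{bump} proves the first claim.

For the second claim, repeat the argument with $k=1$ and $m=0$. It gives at least $cn$ saturated planted cubes. Any set with fewer elements misses one of them, and Proposition \ref{bump} applies with $r=n^{-1/d}$.

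(ii) For a small $\kappa>0$, put
\begin{equation}\label{r}
r=\kappa\min\{n^{-1/(d+1)},\ (\ln n/m)^{1/d}\}.
\end{equation}
Choose a grid of side $r$ in which one layer of cubes is bisected by the hyperplane. This layer has $N\ge(4r)^{1-d}$ cubes in $U=[\frac14,\frac34]^d$. By Propositions \ref{sat} and \ref{norm}, with high probability the number that are not saturated is at most
\[
Arn^{d/(d+1)}\le A\kappa^dr^{1-d}\le N/4 .
\]

Let $v=n\int\psi_V$, a fixed multiple of $nr^d$, and note that $v\to\infty$. Call a cube \emph{typical} if it contains at most $2nr^d$ observations and each of its cells satisfies
\[
|n_V^+-(1-p)v|\le v^{2/3},\qquad|n_V^--pv|\le v^{2/3}.
\]
By Chebyshev's inequality, each cube in the layer is typical with probability $1-o(1)$. By Markov's inequality, with high probability at most $N/4$ are not. Thus at least $N/2$ cubes are both typical and saturated, and we call them \emph{good}. By (\ref{charge}), each good cube has a cell with $|\chi_V|\ge c_1nr^d$.

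Condition on the data. The subsample misses a given set of $a\le2nr^d$ observations with probability
\[
\prod_{j=0}^{m-1}\Big(1-\frac a{n-j}\Big)\ge e^{-Amr^d}\ge n^{-A\kappa^d}\ge n^{-1/4},
\]
if $\kappa$ is small. The same product formula shows that, for disjoint sets, these events are pairwise negatively correlated. The number of good cubes missed therefore has variance at most its mean. That mean tends to infinity, since $N\ge cn^{1/3}$ for $d\ge2$. So a good cube is missed with high probability, and Proposition \ref{bump} gives (\ref{loglower}).

For the claim on $M$, we may assume $m>n^{d/(d+1)}\ln n$, since otherwise (\ref{loglower}) suffices. Use instead $r=\kappa n^{-1/(d+1)}$, and choose, from the data alone, a saturated cell $V$ of a good cube. The analogues of $n_V^\pm$ for the subsample have conditional means $(m/n)n_V^\pm\to\infty$ and variances at most their means. Hence they equal $(1+o(1))(m/n)n_V^\pm$ with high probability. For every feasible $\beta$ supported on $\cM$, the bound on $M$ then gives
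\[
-(1-\epsilon+o(1))\,Cpv\ \le\ s_VM\sum_iy_i\beta_i\psi_V(X_i)\ \le\ (1-\epsilon+o(1))\,C(1-2p)v .
\]
By (\ref{charge}), either $\chi_V\ge(1-o(1))C(1-2p)v$ or $\chi_V=-(1+o(1))Cpv$. In both cases $\chi_V$ differs from the middle term by at least $c_1nr^d$. Proposition \ref{bump} gives $E(\cM,M)\ge c$.

(iii) Take the period (\ref{r}) and the grid $r\mathbb Z^d$, which has $N\ge(4r)^{-d}$ cubes in $U=[\frac14,\frac34]^d$. Within each of them, the labels are distributed as in a bisected cube of part (ii), with $p=1/4$. By Proposition \ref{sat} and (\ref{kkt}), at most $Arn\le A\kappa^{d+1}r^{-d}\le N/4$ of them are not saturated. As before, at least $N/2$ are good with high probability.

Given the data, at least $N/4$ good cubes receive probability at most $4/N$ in a single draw. Each of these is missed with probability at least $(1-4/N)^m\ge n^{-A\kappa^d}\ge n^{-1/4}$. These events are again pairwise negatively correlated, and $N\ge c\sqrt n$. The conclusion follows as in (ii).

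(iv) Take the period $r=\kappa\min\{n^{-1/(d+1)},m^{-1/d}\}$. Since $m=o(n)$, we still have $nr^d\to\infty$, and there are at least $N/2$ good cubes with high probability. For small $\kappa$ we have $N/2>m$, so every $\cM$ misses one of them. Proposition \ref{bump} finishes the proof. \qeda

Since Proposition \ref{bump} minimizes over $b$, all these bounds persist when the intercept is chosen anew. In particular, the bounds for arbitrary sets apply to an SVM retrained on a reduced sample, as in the algorithms of \cite{Camelo} and \cite{BGQ}.

\subsection{A lower bound for the classifier}

The sign of $f$ can be easier to reproduce than $f$ itself. A standard counting argument shows that, in the worst case, the exponent $d/(d+1)$ is needed even for the sign.

\begin{theorem}\label{classifier}
Let $K$ be the Laplace kernel, and fix $d$ and $C$. There are $c>0$, $p\in(0,\frac12)$ and distributions depending on $n$, with $\mu$ uniform on $[0,1]^d$ and $\eta\in\{p,1-p\}$, for which the following holds with high probability. Every classifier $\sgn(Ku+b)$, where $b\in\R$ and $u\in\R^n$ has at most $cn^{d/(d+1)}/\ln n$ nonzero entries, differs from $\sgn f$ on a set of measure at least $1/5$.
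\end{theorem}

\emph{Proof:} Divide $\cS$ into $N=r^{-d}$ cubes of side $r$, where $1/r=\lfloor\kappa n^{1/(d+1)}\rfloor$. Let $s:\cS\to\{-1,1\}$ be constant on each cube, and let the label be $s(x)$, reversed with probability $p$.

We first show that the SVM learns every such $s$. Take a smooth function with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on a set of measure at least $1-p$. Let $g$ be the sum of its copies on the $N$ cubes, multiplied by $s$. By (\ref{interp}) with $j=0$, $\frac12\|g\|_H^2\le Ar^{-d-1}\le Cpn$, if $\kappa$ is small in terms of $p$. The hinge loss of $g$ is at most two, and vanishes with probability at least $1-2p$. So, with high probability, the optimal value of (\ref{primal}) is at most $6Cpn$. Then the average hinge loss of $f$ is at most $6p$, and $\|w\|_H\le R=\sqrt{12Cpn}$. As both labels occur, $|b^*|\le R+1$, for otherwise moving $b^*$ towards zero would reduce the loss.

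The functions $w'+b'$ with $\|w'\|_H\le R$ and $|b'|\le R+1$ have Rademacher complexity at most $(2R+1)/\sqrt n$. By the margin bound of \cite{Bartlett}, with high probability the classification risk of each of them exceeds its average hinge loss by at most an absolute constant times this complexity, plus $o(1)$. Thus, with an absolute constant $A_0$,
\[
\mu(\sgn f\ne s)\le7p+A_0\sqrt{Cp}+o(1)\le1/10,
\]
if $p$ is small. All of this is uniform in $s$.

Now choose $s$ uniformly at random, and condition on $X_1,\dots,X_n$, which are independent of $s$. The classifiers on a fixed set of $m$ points form a class of VC dimension at most $m+1$. A class of VC dimension $v$ has a $\frac1{10}$-net, for the disagreement distance under $\mu$, with at most $e(v+1)(20e)^v$ elements \cite{Haussler}. Hence all classifiers with $m$ terms have a $\frac1{10}$-net of size at most $n^me^{A(m+1)}$, which does not depend on $s$.

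By Hoeffding's inequality, a fixed classifier is within distance $2/5$ of $s$ with probability at most $e^{-N/50}$. If $m\le cN/\ln n$, then with high probability no element of the net is that close. Every classifier with $m$ terms is then at distance at least $3/10$ from $s$, and at least $1/5$ from $\sgn f$. By averaging, this holds with high probability for some deterministic choice of $s$ for each $n$. \qeda

\subsection{Attainment of the bounds}\label{attain}

From here on, $K$ is any Lipschitz kernel. Its feature map $\phi(x)=K(x,\cdot)$ satisfies
\begin{equation}\label{holder}
\|\phi(x)-\phi(z)\|_H^2\le2L\|x-z\| .
\end{equation}
Write $K_z=(K(X_i,z))_{i\le n}$. The matrices $T_j$ come from the following deterministic result. Its starting point is the ridge leverage function used in kernel quadrature \cite{Bach,Chatalic}. We add a rank one term that preserves the equality constraint in (\ref{dual}).

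\begin{proposition}\label{smooth}
Suppose that every $z\in\cS$ has at least $k$ of the $X_i$ within distance $r$. Put $\lambda=Lrk$ and $[v]=\max\{k\|v\|_\infty,\sqrt k\|v\|_2\}$. There is an $n\times n$ matrix $T$, not depending on the labels, such that $\one^tT=\one^t$, every row $v$ of $T$ has $[v]\le7$, and
\[
[(I-T)^tK_z]\le7\lambda\qquad\mbox{for all }z\in\cS .
\]
\end{proposition}

\emph{Proof:} Let $\Sigma=\sum_i\phi(X_i)\otimes\phi(X_i)$ and $R(x,z)=\langle\phi(x),(\Sigma+\lambda)^{-1}\phi(z)\rangle_H$. For $h\in H$, compare $h(z)$ with the average of $h$ over $k$ points within $r$ of $z$. By (\ref{holder}) and the Cauchy--Schwarz inequality,
\[
|h(z)|\le\Big(\frac1k\sum_ih(X_i)^2\Big)^{1/2}+\sqrt{2Lr}\,\|h\|_H\le\Big(\frac3k\,\langle h,(\Sigma+\lambda)h\rangle_H\Big)^{1/2}.
\]
Taking $h=(\Sigma+\lambda)^{-1}\phi(z)$ gives $R(z,z)\le3/k$. Consequently $|R(x,z)|\le3/k$ and $\sum_iR(X_i,z)^2\le R(z,z)\le3/k$. The vectors $R_z=(R(X_i,z))_{i\le n}$ and the symmetric matrix $G=(R(X_i,X_j))_{i,j}$ therefore satisfy
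\begin{equation}\label{ridge}
[R_z]\le3,\qquad(I-G)K_z=\lambda R_z .
\end{equation}

Let $\cal B$ be the convex hull of the signed coordinate vectors and the vectors $\pm K_z/\lambda$, $z\in\cS$. It is compact and has the origin in its interior. Choose $\rho>0$ so that $\one/\rho$ lies on its boundary. A supporting hyperplane at that point gives a vector $g$ with
\[
g^t\one=\rho,\qquad\|g\|_\infty\le1,\qquad|g^tK_z|\le\lambda\quad(z\in\cS).
\]
Since $\one/\rho\in\cal B$, we can also write
\[
\one/\rho=u+\sum_l\omega_lK_{z_l}/\lambda,\qquad\|u\|_1+\|\omega\|_1\le1 .
\]
Thus $u$ lists the values at the $X_i$ of a function with Lipschitz constant $L\|\omega\|_1/\lambda$. Averaging over $k$ neighbors gives $|u_i|\le\|u\|_1/k+Lr\|\omega\|_1/\lambda\le1/k$. Since $\|u\|_2^2\le\|u\|_1\|u\|_\infty$, we get $[u]\le1$. By (\ref{ridge}), the vector
\[
v_0=(I-G)\one/\rho=u-\sum_iu_iR_{X_i}+\sum_l\omega_lR_{z_l}
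\]
has $[v_0]\le4$.

Set $T=G+gv_0^t$. Then $\one^tT=\one^t$, the $i$th row of $T$ is $R_{X_i}+g_iv_0$, and $(I-T)^tK_z=\lambda R_z-(g^tK_z)v_0$. The stated bounds follow. \qeda

\begin{theorem}\label{upper}
Let $K$ be Lipschitz and the distribution admissible, and fix $C$ and $\epsilon>0$. There is a constant $A$ such that:

\noindent (i) For a uniform subsample of size $\sqrt n\le m\le n$, with high probability,
\[
E\big(\cM,(1+\epsilon)n/m\big)\le An(\ln n/m)^{1+1/d}.
\]
This is uniform over distributions with the same support and constants of admissibility.

\noindent (ii) For every training set in $\cS$ and $A\le m\le n$, there is a set $\cM$ of at most $m$ indices with
\[
E(\cM,4n/m)\le Anm^{-1-1/d}.
\]
\end{theorem}

\emph{Proof:} (i) It suffices to treat $M=(1+4\epsilon)/\delta$, where now $\delta=m/n$ and $\epsilon\le1/6$. Constants in this proof do not depend on $\delta$. We run the multilevel procedure with
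\[
J=\lceil4\sqrt{\ln n}\,\rceil,\qquad\pi_0=(1-2\epsilon)\delta,\qquad\pi_j=\epsilon\delta2^{-j}\ \ (j\ge1),\qquad\sigma_j=C\tau^j2^{-j(j-1)/2},
\]
\[
k_j=\lceil B\,8^j\ln n/\delta\rceil,\qquad r_j=2\big(2k_j/(a_3n)\big)^{1/d},\qquad\lambda_j=Lr_jk_j .
\]
Here $\tau\in(0,1)$ is a small constant, and $B$ is large in terms of $\tau$. For large $n$, $r_j\le1$ and $\pi_j\ge1/n$ for all $j\le J$.

The union of the $\cM_j$ has expected size at most $(1-\epsilon)m$, and size at most $m$ with high probability. Given its size, it is uniformly distributed. We can therefore couple it with $\cM$ so that it lies in $\cM$ with high probability.

A ball of radius $r_j/2$ centered in $\cS$ contains at least $2k_j$ observations on average. Apply Chernoff's bound at the points of an $r_j/2$-net. With high probability, the hypothesis of Proposition \ref{smooth} then holds for every pair $(k_j,r_j)$. Let $T_j$ be the corresponding matrices, and condition on the $X_i$.

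We claim that, with high probability, for all $j\le J$,
\begin{equation}\label{induct}
\|\theta^{j+1}\|_\infty\le\sigma_{j+1},\qquad\|K(\zeta^j-\theta^{j+1})\|_\cS\le2\sigma_{j+1}\lambda_j .
\end{equation}
Put $\sigma=\sigma_j/\eta_0$ and $t=\tau\eta_02^{-j-1}$, so that $t\sigma=\sigma_{j+1}/2$. Let $\zeta$ be any vector with independent centered coordinates such that $|\zeta_i|\le\sigma/\pi_j$ and $\operatorname{Var}\zeta_i\le\sigma^2/\pi_j$. If $[v]\le7$, Bernstein's inequality gives
\[
\Pr(|v^t\zeta|>t\sigma)\le2\exp(-ct^2\pi_jk_j)\le2n^{-c\tau^2B}.
\]
Apply this to the rows of $T_j$, and to $(I-T_j)^tK_z/\lambda_j$ for $z$ in an $n^{-4}$-net of $\cS$. For large $B$, with probability at least $1-1/n$,
\begin{equation}\label{onestep}
\|T_j\zeta\|_\infty\le t\sigma,\qquad\|K(\zeta-T_j\zeta)\|_\cS\le2t\sigma\lambda_j .
\end{equation}
To pass from the net to $\cS$, we used that $K(\zeta-T_j\zeta)$ has Lipschitz constant at most $2L\sigma n^2$, while $t\lambda_j\ge n^{-1-o(1)}$.

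Now write
\[
\zeta^j=\theta^j(\one-\one_{\cM_j}/\pi_j)-\one_{\cM_j}u^j/\pi_j .
\]
The second term has the properties required of $\zeta$, given the $X_i$. The first has them given the data and $\cM_0,\dots,\cM_{j-1}$, on the event $\|\theta^j\|_\infty\le\sigma_j$. That event is certain for $j=0$. Induction and a union bound over $2(J+1)$ applications of (\ref{onestep}) prove (\ref{induct}).

The definitions give the identity
\begin{equation}\label{telescope}
y\alpha^*-\sum_{j=0}^J\gamma^j=\sum_{j=0}^{J-1}(\zeta^j-\theta^{j+1})+\zeta^J ,
\end{equation}
and $\|\zeta^J\|_1\le An^2\sigma_J\le n^{-2}$ for large $n$. Since $\one^tT_j=\one^t$, each vector $\zeta^j-\theta^{j+1}$ has sum zero. Step (iii) of the procedure, which is possible because $\cM_0$ contains both labels with high probability, therefore makes $\sum_i\gamma_i=0$. As $\lambda_j\le64^j\lambda_0$, relations (\ref{induct}) and (\ref{telescope}) yield
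\[
\|w-K\gamma\|_\cS\le2C\lambda_0\sum_{j\ge0}64^j2^{-j(j+1)/2}+An^{-2}\le An(\ln n/m)^{1+1/d}.
\]

It remains to check the bounds on the multipliers. We have $0\le y_i\gamma_i^0\le C/\pi_0\le(1+3\epsilon)C/\delta$. Since $2\eta_0\le y_i(y_i-\bar y_i)\le2$ and $|\theta_i^j|\le\sigma_j$, we also have, for $j\ge1$,
\[
0\le y_i\gamma_i^j\le\frac{2\sigma_j}{\eta_0\pi_j}\le\frac{2C(2\tau)^j}{\eta_0\epsilon\delta}.
\]
For small $\tau$, these terms and the correction in step (iii) add up to at most $\epsilon C/\delta$. Thus $0\le y_i\gamma_i\le MC$, and $\beta=y\gamma/M$ is feasible.

(ii) We reduce the support repeatedly by partial coloring and chaining, in the spirit of \cite{Matousek,Phillips,Bozzai}. The tool is the theorem of Lovett and Meka \cite{Lovett}: if vectors $v_l\in\R^I$ and thresholds $c_l\ge0$ satisfy $\sum_le^{-c_l^2/16}\le\#I/16$, then there is $t\in[-1,1]^I$, with at least half of its coordinates equal to $\pm1$, such that $|\langle v_l,t\rangle|\le c_l\|v_l\|_2$ for all $l$. Their statement has finitely many vectors and coordinates arbitrarily close to $\pm1$. The countable version used here follows by compactness.

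Let $W=\sum_i\alpha_i^*\le Cn$. Suppose that $u\ge0$ has the same sum as $\alpha^*$ on each class and has $N\ge B$ nonzero entries, where $B$ is a large constant. The set $I=\{i:0<u_i\le2W/N\}$ has at least $N/2$ elements. Put $r=(B/N)^{1/d}$. For $j\ge0$, let $\cN_j$ be an $r2^{-j}$-net of $\cS$ with at most $A2^{jd}N/B$ points, and let $\nn_j(z)$ be a point of $\cN_j$ nearest to $z$. For $t\in\R^I$, define
\[
h_t=\sum_{i\in I}t_iu_iy_i\phi(X_i),\qquad \Gamma t=\sum_{i\in I}t_iu_iy_i\big(\phi(X_i)-\phi(\nn_0(X_i))\big).
\]
By (\ref{holder}), the squared singular values of $\Gamma$ sum to at most $8LrW^2/N$. Let $P$ project orthogonally away from its first $\lfloor N/100\rfloor$ right singular vectors. Then $\|\Gamma P\|\le A\sqrt r\,W/N$.

Impose the following constraints with threshold zero:
\begin{itemize}
\item[1.] $\sum t_iu_i=0$ over each group of indices in $I$ with a common label and a common $\nn_0(X_i)$;
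\item[2.] $h_t(z)=0$ for $z\in\cN_0$;
\item[3.] $Pt=t$.
\end{itemize}
These are at most $N/100+AN/B$ linear equations, and they imply $h_t=\Gamma Pt$. For $j\ge1$ and $z\in\cN_j$, add the vector $(\Gamma P)^*(\phi(z)-\phi(\nn_{j-1}(z)))$, with threshold $4\sqrt{(d+1)j}$. Its norm is at most $A2^{-j/2}rW/N$. The sum in the Lovett--Meka condition is at most
\[
\frac N{100}+\frac{AN}B\sum_{j\ge0}2^{jd}e^{-(d+1)j}\le\frac N{32}\le\frac{\#I}{16},
\]
if $B$ is large. For the resulting $t$, follow nearest points from any $\cN_j$ down to $\cN_0$, where $h_t$ vanishes. By continuity,
\[
\|h_t\|_\cS\le\frac{ArW}N\sum_{j\ge1}\sqrt j\,2^{-j/2}\le AWN^{-1-1/d}.
\]

After changing the sign of $t$ if necessary, at least $N/8$ of its coordinates equal $-1$. Replace $u_i$ by $u_i(1+t_i)$ for $i\in I$. This preserves nonnegativity and the class sums, changes $K(yu)$ by $h_t$, and leaves at most $7N/8$ nonzero entries. The modified entries are at most $4W/N$.

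Start from $u=\alpha^*$ and repeat while $N>m$. The errors are bounded by a geometric series with sum at most $AWm^{-1-1/d}$. The final entries are at most $\max\{C,4W/m\}\le4Cn/m$, so $\beta=um/(4n)$ is feasible. \qeda

Three consequences deserve mention.

\noindent 1. For $\sqrt n\le m\le n$, $m$ independent uniform draws contain a uniform subsample of size $\lceil m/2\rceil$ with high probability. So part (i) also gives the upper bound in the third row of Table \ref{tab}.

\noindent 2. For a minimizer $\beta$ in (\ref{E}), the classifier $\sgn(K(y\beta)+b^*/M)$ differs from $\sgn f$ only where $|f|\le E(\cM,M)$. Suppose, as in \cite{BGQ}, that $\lim_{\epsilon\to0}\limsup_n\mu(|f|\le\epsilon)=0$ almost surely. Then, for a uniform subsample with $m\gg n^{d/(d+1)}\ln n$, the disagreement tends to zero in probability.

\noindent 3. The restriction on $q$ in \cite{BGQ} cannot hold for an admissible distribution. The proof of part (i) uses only the feasibility of $\alpha^*$, so we may run it with $\theta^0=0$ and $m=n$. Stage 1 contributes at least $\sigma_1/\pi_1$ to $y_i\gamma_i$ for each $i\in\cM_1$. We obtain a feasible $\beta$ with $\sum_i\beta_i\ge cn$ and $\|K(y\beta)\|_H^2\le Cn\|K(y\beta)\|_\cS=o(n)$. The optimal value of (\ref{dual}) is thus at least $cn$, and it is at most $Cq$. So $q\ge cn$ with high probability for every Lipschitz kernel, in line with \cite{Steinwart}.

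\section{Conclusions}

Over Lipschitz kernels and admissible distributions, with $d$ and $C$ fixed and $M\le n$, the limits of the uniform approximation in \cite{BGQ} have been determined. No bound on the number of support vectors is needed, and a uniform subsample can be reduced to any size much larger than $n^{d/(d+1)}\ln n$. For $d\ge2$, a noisy half-space with the Laplace kernel shows that this size cannot be lowered. As its noise rate tends to zero, the same example shows that the rescaling factor $n/m$ is optimal, including its constant. In the worst case, importance sampling by independent draws leaves the threshold unchanged, and the best selection rule saves a factor $\ln n$.

These conclusions leave room for larger gains on particular problems, and the lower bounds do not cover smoother kernels such as the Gaussian. Two questions remain open. For the noisy half-space, the good cubes in the proof of Theorem \ref{lower}(ii) show that any selection with vanishing error needs at least $cn^{(d-1)/(d+1)}$ points, and we have not shown that this exponent can be reached. For the classifier, Theorem \ref{classifier} gives the exponent $d/(d+1)$, but the correct logarithmic factor is not determined.

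\end{document}
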